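# Negative Regret in Truthful Ad Auctions: Exactly When VCG Can Be Beaten

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a truthful pay-per-click mechanism can earn linearly more than the VCG auction without earning linearly less on other instances. Advertisers have fixed private values for several keywords and maximize their total utility.

First, we give a deterministic, prior-free, dominant-strategy auction that never earns less than VCG. If $n$ advertisers compete on every keyword, it earns the VCG revenue plus $n-1$ times the smallest VCG utility. In a general market its gain is governed by a quantity $L$ that generalizes the minimum feedback arc set. When click-through rates must be learned, this yields regret at most $-LT+O(T^{2/3})$ on every instance, with no gap assumption.

Second, we prove a converse for all randomized and approximately truthful mechanisms. For a fixed number of advertisers and a fixed range of values, this gain is optimal on every instance up to logarithmic factors. In particular, our auction beats VCG at every profile where any truthful auction that never loses to VCG does. It follows that separate second-price auctions are undominated in revenue if and only if every set of $j\ge1$ keywords has at least $j+1$ eligible advertisers.

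## 1 Introduction

A pay-per-click auction ranks ads by bid times click-through rate (CTR), a product known as the expected cost per impression (eCPM). The seller has to learn the CTRs from clicks. Its performance is usually measured by its regret against the revenue of a second-price (VCG) auction that knows them.

Feng, Liaw and Zhou (2023) found that this regret can be $-\Omega(T)$ over $T$ rounds. For myopic advertisers, one of their mechanisms has regret $\tilde O(\sqrt T)$ on every instance, and $-\Omega(T)$ when values are fixed and the best ad leads by a constant gap. For non-myopic advertisers they also obtain $-\Omega(T)$. That result, however, needs the values or the gap in advance, and it gives no guarantee on other instances.

A seller facing strategic advertisers would like both guarantees: sometimes earn much more than VCG, and never much less. Behind this lies a question that makes sense even when CTRs are known:

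*Is there a truthful auction that earns at least as much as VCG at every valuation profile, and more at some? If so, where, and by how much?*

### 1.1 Our Results

We give each advertiser one fixed value per keyword. The fixed-valuation model of Feng et al. is the case of a single keyword. Each keyword has a public set of at least $d\ge2$ eligible ads.

Suppose we rank the ads and, on each keyword, bar the lowest-ranked eligible ad from winning. The *ranking loss* $L$ is the least welfare per round that this sacrifices, over all rankings.

**Theorem 1 (Informal).**

1. With known CTRs, a deterministic truthful auction earns at least the VCG revenue plus $(d-1)L$ at every profile.
2. With unknown CTRs, a truthful mechanism has regret at most $-(d-1)LT+O(T^{2/3})$ on every instance.
3. If a mechanism's regret and the gain from misreporting to it never exceed $\varepsilon T$, then its regret on every instance is at least $-\tilde O((L+\varepsilon)T)$.
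4. VCG is undominated in revenue exactly when every set of $j\ge1$ keywords has at least $j+1$ eligible ads.

The formal statements are Theorems 2, 4, 5 and 9.

**Size of the gain.** Take three ads and three equally frequent keywords. Each ad has eCPM $2$ on its own keyword and $1$ on the others. VCG earns $1$ per round and our auction earns $5/3$. In large symmetric markets, our auction's gain is about a $1-1/d$ fraction of all the surplus that VCG leaves to advertisers (Proposition 3).

**Consequences for the earlier model.** With one keyword, $L=0$. So in the fixed-valuation model of Feng et al., linear negative regret forces either linear regret on other instances or a linear incentive to misreport. For exactly truthful mechanisms, linear negative regret forces linear regret elsewhere in their adversarial-valuation model too (Corollary 7).

### 1.2 Techniques

Our auction is VCG on a restricted set of allocations. An advertiser's VCG utility is the optimal welfare minus the optimal welfare without it. When all ads compete on all keywords, our restriction simply says that some ad must get nothing. This lowers the optimal welfare by $L$, but it does not change the optimal welfare without any one ad. So each of the $n$ utilities falls by $L$, while welfare falls by $L$ only once. The seller keeps the difference. Rankings extend this accounting to arbitrary markets.

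The converse is harder, because a mechanism may use its gains from one advertiser to cover its losses on another. We bound how far each advertiser's utility can fall below its VCG utility.

We first lower the losing bids, one advertiser at a time, until the runner-up on each keyword is its lowest-ranked ad. We then shrink the winning margins. At such a profile, a keyword taken from its winner either goes to a lower-ranked ad or destroys a constant amount of welfare. This gives a nearly triangular system of inequalities, whose solutions are all small. Incentive compatibility carries the bound back to the original profile.

### 1.3 Related Work

Devanur and Kakade (2009) and Babaioff, Sharma and Slivkins (2014) established the $T^{2/3}$ regret rate for deterministic truthful pay-per-click auctions. We use their explore-then-commit template. Babaioff, Kleinberg and Slivkins (2015) obtain $\tilde O(\sqrt T)$ welfare regret by randomizing, and Zhang and Luo (2024) treat contexts with myopic advertisers. Gatti et al. (2015) observe that regret against VCG can be negative because learning mechanisms are inefficient.

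The closest ancestor of our auction is the observation of Palfrey (1983) that, with two additive bidders, selling the grand bundle earns at least as much as selling separately. This is the case $n=2$ of Theorem 2. With three bidders, bundling can lose revenue. Jehiel, Meyer-ter-Vehn and Moldovanu (2007) improve on separate auctions by mixed bundling, in expectation over a prior. Our guarantee holds at every profile.

Our truthfulness proof is the standard maximal-in-range argument (Nisan and Ronen, 2007). The idea of sacrificing the weakest participant appears in trade reduction (McAfee, 1992) and in digital-goods auctions (Goldberg et al., 2006). Proposition 8 uses the equal-revenue argument of the latter paper.

Börgers, Li and Wang (2024) develop dominance across scenarios as a design criterion, with applications to second-price auctions with random reserves. Guo et al. (2013) study dominance among Groves mechanisms from the bidders' side. We know of no earlier characterization of the profiles, or the multi-item markets, in which VCG's revenue can be improved without a loss elsewhere.

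## 2 Model and Preliminaries

There are $n$ ads, $m$ keywords and $T$ rounds. Keyword $k$ has a known frequency $q_k>0$, with $\sum_kq_k=1$, and a public set $N_k\subseteq[n]$ of eligible ads. Every ad is eligible somewhere, and $d=\min_k|N_k|\ge2$. The market is *complete* if $N_k=[n]$ for all $k$. Sums over ads and keywords range over eligible pairs.

In each round a keyword is drawn independently from $q$, and the seller shows at most one eligible ad. Ad $i$ is clicked independently with unknown probability $\rho_i\in(0,1]$. Its advertiser has a private value $v_{ik}>0$ per click on keyword $k$, reports these values at the start, and maximizes expected total value minus payment.

A *profile* $w$ lists the eCPMs $w_{ik}=\rho_iv_{ik}$. Write $\operatorname{smax}$ for the second-largest entry, counted with multiplicity, and define

$$c_{ik}(w)=\max_{j\in N_k\setminus\{i\}}w_{jk},\qquad u_i^*(w)=\sum_kq_k(w_{ik}-c_{ik})^+,\qquad \mathrm{VCG}(w)=\sum_kq_k\operatorname{smax}_{i}w_{ik}.$$

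These are the competing bid, the VCG utility per round and the VCG revenue per round.

**Incentives.** Fix $\rho$ and a possibly randomized mechanism. When the reports correspond to $w$, let $Tq_kx_{ik}(w)$ be the expected number of times ad $i$ is shown on keyword $k$. Let $TP_i(w)$ be its expected payment, which may be negative. We take these functions to be measurable. Note that $\sum_ix_{ik}\le1$. The truthful utility per round is $u_i(w)=\sum_kq_kw_{ik}x_{ik}(w)-P_i(w)$.

**Definition (IC and IR).** The mechanism is *$\varepsilon$-IC* if for all $i$, $w$ and $w_i'$,

$$u_i(w_i',w_{-i})\ \ge\ u_i(w)+\sum_kq_k(w'_{ik}-w_{ik})x_{ik}(w)-\varepsilon. \tag{1}$$

It is *IC* if this holds with $\varepsilon=0$, and *IR* if $u_i\ge0$ everywhere.

Inequality (1) says that no misreport gains more than $\varepsilon T$ in total. For a mechanism that solicits bids in every round, define $x$ and $P$ by letting advertisers bid according to $w$ throughout. The global-IC condition of Feng et al. then implies IC, so our lower bounds cover such mechanisms.

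**Regret.** Let $\mathrm{Rev}(w)=\sum_iP_i(w)$ and $R_T(w)=T(\mathrm{VCG}(w)-\mathrm{Rev}(w))$. Since revenue is welfare minus utilities,

$$\mathrm{Rev}-\mathrm{VCG}=\sum_i(u_i^*-u_i)-D,\qquad D(w)=\sum_kq_k\Big(\max_jw_{jk}-\sum_jw_{jk}x_{jk}(w)\Big)\ge0. \tag{2}$$

**Definition (Ranking loss).** For a linear order $\pi$ of the ads, the *anchor* $a_k$ of keyword $k$ is the lowest-ranked ad in $N_k$. Set

$$\Phi(\pi)=\sum_kq_kc_{a_kk},\qquad \ell_\pi(w)=\sum_kq_k(w_{a_kk}-c_{a_kk})^+,\qquad L(w)=\min_\pi\ell_\pi(w).$$

Thus $\Phi(\pi)$ is the best welfare when anchors cannot win. It equals $W^*-\ell_\pi$, where $W^*=\sum_kq_k\max_jw_{jk}$.

In a complete market, $L=\min_iu_i^*$. If every keyword has two eligible ads, draw an arc from its loser to its winner, weighted by $q_k$ times the margin. Then $L$ is the minimum weight of a feedback arc set.

## 3 A Ranking Mechanism for Non-Myopic Advertisers

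### 3.1 Known CTRs

**Algorithm 1 (Ranking auction).** The input is a reported profile $w$.

1. Choose a ranking $\pi^*$ that maximizes $\Phi$, and let $\Phi^*=\Phi(\pi^*)$.
2. Assign each keyword to its highest bidder other than its anchor. Let $S_i$ be the keywords assigned to $i$, and let $V_i=\sum_{k\in S_i}q_kw_{ik}$.
3. Let $\Phi_i$ be the maximum of $\Phi$ over rankings with $i$ at the bottom. Set $P_i=V_i-(\Phi^*-\Phi_i)$.

Ties are broken by a fixed rule.

**Theorem 2.** The ranking auction is IC and satisfies $0\le P_i\le V_i$. At every profile,

$$(d-1)L(w)\ \le\ \mathrm{Rev}(w)-\mathrm{VCG}(w)\ \le\ (n-1)L(w).$$

In a complete market its revenue is exactly $\mathrm{VCG}(w)+(n-1)\min_iu_i^*(w)$.

*Proof.* An ad at the bottom anchors all its keywords, so $\Phi_i$ does not depend on $w_i$. Whatever $i$ reports, its utility is the welfare of the chosen assignment minus $\Phi_i$, where welfare uses $i$'s true values and the others' reports. Reporting truthfully maximizes this welfare over all assignments the auction can choose. This proves IC. Also $\Phi^*\ge\Phi_i$ gives $P_i\le V_i$.

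Let $a_k$ be the anchors of $\pi^*$. Moving $i$ to the bottom of $\pi^*$ makes $i$ the anchor of its own keywords and changes no other anchor. Hence

$$\Phi_i-\Phi^*\ \ge\sum_{k:\,i\in N_k}q_k(c_{ik}-c_{a_kk}). \tag{3}$$

Here $c_{a_kk}$ is the winning bid on $k$. So a term is nonnegative if $k\notin S_i$, and at least $-q_kw_{ik}$ if $k\in S_i$. Thus $P_i\ge0$.

We have $\mathrm{Rev}=\Phi^*+\sum_i(\Phi_i-\Phi^*)$, and for each keyword

$$\sum_{i\in N_k}c_{ik}=\operatorname{smax}_iw_{ik}+(|N_k|-1)\max_iw_{ik}.$$

Summing (3) over $i$ therefore gives

$$\mathrm{Rev}\ \ge\ \mathrm{VCG}+\sum_kq_k(|N_k|-1)\big(\max_iw_{ik}-c_{a_kk}\big)\ \ge\ \mathrm{VCG}+(d-1)L.$$

For the upper bound, substitute $\Phi_i\le W^*-u_i^*$ and $\Phi^*=W^*-L$ into the formula for $\mathrm{Rev}$, and use $\mathrm{VCG}=W^*-\sum_iu_i^*$. ∎

**Remark.** The proof also applies when each keyword is a position auction or a combinatorial auction, with nonnegative values that add across keywords. Read $\max_iw_{ik}$ as the optimal welfare on $k$, $c_{ik}$ as the optimal welfare on $k$ without $i$, and $\operatorname{smax}_iw_{ik}$ as the VCG revenue on $k$.

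The gain can be a large share of the advertisers' surplus.

**Proposition 3.** Suppose $|N_k|=d$ and $q_k=1/m$ for all $k$, and the eCPMs are i.i.d. in $(0,1]$. The ranking auction satisfies

$$\mathbb E[\mathrm{Rev}-\mathrm{VCG}]\ \ge\ \Big(1-\frac1d\Big)\,\mathbb E\sum_iu_i^*\ -\ (d-1)\sqrt{\frac{n\ln n}{2m}}.$$

*Proof.* Each $\ell_\pi$ is an average of $m$ independent variables in $[0,1]$. By symmetry its mean is $\frac1d\mathbb E\sum_iu_i^*$. Apply Fact A.1 to the $n!$ rankings, and then Theorem 2. ∎

### 3.2 Unknown CTRs

**Algorithm 2 (Explore, then rank).**

1. Collect bids $b_{ik}$.
2. For $\tau=\min\{T,\lceil n^{5/3}T^{2/3}\rceil\}$ rounds, show a uniformly random eligible ad for free. If ad $i$ gets $C_i$ clicks in $n_i$ impressions, set $\hat\rho_i=(C_i+1)/(n_i+1)$.
3. Run Algorithm 1 on $\hat w_{ik}=\hat\rho_ib_{ik}$ to obtain $S_i$, $\hat V_i$ and $\hat P_i$.
4. In each remaining round with keyword $k\in S_i$, show ad $i$ and charge $b_{ik}\hat P_i/\hat V_i$ per click.

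Every charge lies between zero and the bid.

**Theorem 4.** Algorithm 2 is IC and IR for every $\rho$. On every instance, with $\bar v=\max_{i,k}v_{ik}$,

$$R_T(w)\ \le\ -(d-1)L(w)\,T+4\bar v\,n^{5/3}T^{2/3}.$$

The proof is in Appendix B. The mechanism needs no advance information about the values, the CTRs or $L$.

## 4 Lower Bound Results

The results of this section concern only the functions $x$ and $P$. They hold even if the seller knows $\rho$.

**Theorem 5.** Suppose that on profiles with entries in $(0,2]$, a mechanism is $\varepsilon$-IC and IR and has $R_T\le\varepsilon T$. Let $w$ have entries in $[\lambda,1]$, where $\lambda>0$. Let $\delta\in(0,1]$ satisfy $\delta\ge\max\{\varepsilon,L(w)\}$. Then

$$R_T(w)\ \ge\ -K^{n(n+1)^2}\,\delta\,T,\qquad\text{where } K=\frac{384\,n^2(1+\Lambda)^{2n}}{\lambda},\quad \Lambda=\lceil\log_2(2/\delta)\rceil.$$

For fixed $n$ and $\lambda$, the factor in front of $\delta T$ is polylogarithmic in $1/\delta$. It does not depend on the number of keywords, their frequencies or the eligibility sets. Our notation $\tilde O$ hides this factor, whose dependence on $n$ is large.

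Define the *shortfall* of ad $i$ as $s_i=(u_i^*-u_i)^+$, and let $s=\sum_is_i$. By (2), $\mathrm{Rev}-\mathrm{VCG}\le s$. So Theorem 5 follows from our main technical lemma, proved in Appendix C.

**Lemma 6.** Under the hypotheses of Theorem 5, $s(w)\le K^{n(n+1)^2}\delta$.

We can now treat both valuation models of Feng et al. In their adversarial model, values change arbitrarily, and the allocation in a round depends only on the bids and clicks so far. We regard it as a complete market in which each round is its own keyword, with $q_t=1/T$.

**Corollary 7.** Let a mechanism satisfy the hypotheses of Theorem 5 with $\varepsilon\in(0,1]$. Then $R_T(w)\ge-\tilde O(\varepsilon T)$ for every $w$ with entries in $[\lambda,1]$ in each of the following cases:

(a) there is one keyword;

(b) bids arrive round by round and the mechanism is exactly IC for all value sequences.

*Proof.* In case (a), $L$ is identically zero.

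For (b), fix $i$ and $w_{-i}$. By exact IC, changing $w_{it}$ alone changes $u_i$ by $\frac1T\int x_{it}$. This integral does not depend on later bids. Hence all mixed second differences of $u_i$ vanish, and $f=u_i^*-u_i$ is a sum of functions of the single coordinates $w_{it}$. With $c=(c_{it})_t$ and coordinatewise maximum and minimum,

$$f(w_i)=f(w_i\vee c)+f(w_i\wedge c)-f(c).$$

IR gives $f(w_i\wedge c)\le0$. At $(c,w_{-i})$ all VCG utilities vanish, so (2) and IR give $-f(c)\le\varepsilon$. By (1) and $x_{it}\le1$, we have $f(w_i\vee c)\le f(\mathbf 1)$.

At $(\mathbf 1,w_{-i})$ every other ad has zero VCG utility, so $L=0$. Lemma 6 then gives $f(\mathbf 1)\le\tilde O(\varepsilon)$. Sum over $i$ and apply (2). ∎

In complete markets, the coefficient in Theorem 2 is also exactly optimal. The proof is in Appendix C.

**Proposition 8.** In a complete market with $m\ge n$, suppose an IC and IR mechanism has $\mathrm{Rev}\ge\mathrm{VCG}+\kappa L$ at every profile. Then $\kappa\le n-1$.

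## 5 Where Negative Regret Is Possible

With known CTRs, call a mechanism *safe* if it is IC and IR and has $\mathrm{Rev}\ge\mathrm{VCG}$ at every profile. Say that VCG is *undominated* if no safe mechanism earns more than VCG at any profile.

A *closed group* at $w$ is a nonempty set $B$ of ads in which each member is the unique highest bidder on some keyword $k$ with $N_k\subseteq B$. When ads compete in pairs, a closed group exists exactly when the loser-to-winner graph has a directed cycle of positive margins.

**Theorem 9.** For every market and profile $w$, the following are equivalent.

1. Some safe mechanism earns more than VCG at $w$.
2. The ranking auction earns more than VCG at $w$.
3. With unknown CTRs, some sequence of IC and IR mechanisms has regret $-\Omega(T)$ at $w$, and regret at most $o(T)$ uniformly over every bounded set of values.
4. $L(w)>0$.
5. There is a closed group at $w$.

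Moreover, VCG is undominated if and only if $\big|\bigcup_{k\in J}N_k\big|\ge|J|+1$ for every nonempty set $J$ of keywords. In a complete market, this means $n>m$.

*Proof.* Theorem 2 gives $4\Rightarrow2\Rightarrow1$, and Theorem 4 gives $4\Rightarrow3$. If $L(w)=0$, rescale money so that the entries of $w$ are at most $1$. Theorem 5 with $\delta\to0$ then rules out statements 1 and 3.

For $5\Rightarrow4$, take any ranking. The lowest-ranked member of a closed group anchors a keyword on which it is the unique highest bidder. So $\ell_\pi(w)>0$.

For $4\Rightarrow5$, suppose there is no closed group, and build a ranking from the bottom. The set $B$ of unranked ads always contains an ad that is not the unique highest bidder on any keyword with $N_k\subseteq B$. Place that ad next. The anchor of each keyword $k$ is placed while $N_k\subseteq B$, so $\ell_\pi(w)=0$.

For the last claim, write $N(J)=\bigcup_{k\in J}N_k$. Given a closed group $B$, choose one witnessing keyword per member. These keywords are distinct, and they form a set $J$ with $|N(J)|\le|B|=|J|$.

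Conversely, let $J$ be a minimal nonempty set with $|N(J)|\le|J|$. Then $|J|\ge2$. For $k\in J$, minimality gives $|N(J)|\ge|N(J\setminus\{k\})|\ge|J|$, so equality holds. By minimality and Fact A.3, there is a perfect matching between $J$ and $N(J)$. At any profile where each matched ad is the unique highest bidder on its keyword, $N(J)$ is a closed group. ∎

## 6 Conclusions and Future Work

Against strategic advertisers, negative regret can be had without a loss elsewhere exactly when some group of advertisers all win against competition from within the group. One ranking auction gains in all such cases. The condition is a real restriction. In a complete market, a single ad that never wins removes the gain for every safe mechanism.

Three questions remain.

- The ranking auction runs in polynomial time in complete markets, but in general it solves the NP-hard feedback arc set problem. How much of its gain can be obtained efficiently?
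- Is the ranking auction itself undominated?
- We have not optimized the $T^{2/3}$ term in Theorem 4 or the logarithmic factor in Theorem 5. What are their true orders?

## A Standard Facts

**Fact A.1 (Hoeffding's maximal inequality).** Suppose each of $Y_1,\dots,Y_M$ has mean $\mu$ and is an average of $m$ independent variables in $[0,1]$. Then $\mathbb E\min_jY_j\ge\mu-\sqrt{\ln M/(2m)}$.

**Fact A.2.** If $N\sim\mathrm{Bin}(\tau,p)$ with $p>0$, then $\mathbb E[1/(N+1)]\le1/((\tau+1)p)$.

**Fact A.3 (Hall's theorem).** If $|N(J')|\ge|J'|$ for all $J'\subseteq J$, then the keywords of $J$ can be matched to distinct eligible ads.

## B Missing Proofs from Section 3

*Proof of Theorem 4.* Exploration does not depend on bids, so condition on its outcome. In each later round, ad $i$ has expected payment $(\rho_i/\hat\rho_i)\hat P_i$ and expected utility

$$\frac{\rho_i}{\hat\rho_i}\Big(\sum_{k\in S_i}q_k\hat\rho_iv_{ik}-\hat P_i\Big).$$

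This is a fixed positive multiple of the utility in Algorithm 1 of a bidder with eCPMs $\hat\rho_iv_{ik}$. So IC and IR follow from Theorem 2.

Let $Q_i=\sum_{k:\,i\in N_k}q_k$ and $\Delta=\sum_iQ_i|\hat\rho_i-\rho_i|$. Since $0\le\hat P_i/\hat\rho_i\le\bar vQ_i$, the revenue in each later round is at least $\sum_i\hat P_i-\bar v\Delta$.

Between $w$ and $\hat w$, each of $\mathrm{VCG}$ and $L$ changes by at most $\sum_{i,k}q_k|\hat w_{ik}-w_{ik}|\le\bar v\Delta$. By Theorem 2, the revenue in each later round is therefore at least

$$\mathrm{VCG}(w)+(d-1)L(w)-(d+1)\bar v\Delta.$$

Given $n_i$, the mean squared error of $\hat\rho_i$ is

$$\frac{n_i\rho_i(1-\rho_i)+(1-\rho_i)^2}{(n_i+1)^2}\le\frac1{n_i+1}.$$

The count $n_i$ is binomial with success probability at least $Q_i/n$. Fact A.2 and Jensen's inequality give $\mathbb E|\hat\rho_i-\rho_i|\le\sqrt{n/(\tau Q_i)}$. Hence $\mathbb E\Delta\le n^{3/2}/\sqrt\tau$.

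Theorem 2 also shows that $\mathrm{VCG}+(d-1)L\le\bar v$. So

$$R_T\le-(d-1)LT+\bar v\tau+(T-\tau)(n+1)\bar v\,n^{3/2}/\sqrt\tau.$$

Each of the last two terms is at most $2\bar vn^{5/3}T^{2/3}$. ∎

## C Missing Proofs from Section 4

### C.1 Proof of Lemma 6

Set

$$\gamma=\frac{\lambda}{4n},\qquad z=\frac{\gamma}{2(1+\Lambda)^n},\qquad I_r=[\lambda-2\gamma(n-r),\ 1+\gamma(n-r)]\quad(0\le r\le n).$$

Then $I_n=[\lambda,1]$, and every $I_r$ lies in $[\lambda/2,5/4]$. Call a keyword *tied* if its two highest entries are equal. A tied keyword contributes nothing to any $u_i^*$ or $\ell_\pi$.

For $A\subseteq[n]$, let $\mathcal W(A)$ be the set of profiles that have entries in $I_{|A|}$, have $L\le\delta$, and are tied on every keyword with $N_k\not\subseteq A$. We prove by induction on $|A|$ that

$$s\le K^{|A|(n+1)^2}\delta\quad\text{on }\mathcal W(A). \tag{4}$$

The lemma is the case $A=[n]$. For $A=\emptyset$, all VCG utilities vanish, so $s=0$ by IR.

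Now let $A\ne\emptyset$. Write $I_{|A|}=[\alpha,\beta]$ and $\eta=K^{(|A|-1)(n+1)^2}\delta$, so that $\varepsilon\le\delta\le\eta$. Fix $w\in\mathcal W(A)$ and a ranking $\pi$ with $\ell_\pi(w)\le\delta$.

Call keyword $k$ *live* if $N_k\subseteq A$. Its *owner* $o_k$ is a highest bidder at $w$ other than the anchor $a_k$. Let $S_i$ be the set of live keywords owned by $i$. Anchors and owners stay fixed from now on.

#### Variants

A *variant with original set* $O\subseteq A$ is a profile $y$ defined as follows. It agrees with $w$ on all keywords that are not live, and on all entries of ads in $O$. For $i\in A\setminus O$ and live $k$ with $i\in N_k$:

- $y_{ik}=\alpha-\gamma$ if $i=a_k$;
- $y_{ik}=\alpha-2\gamma$ if $i\notin\{a_k,o_k\}$;
- $y_{ik}$ is any number in $[c_{ik}(y),\beta+\gamma]$ if $i=o_k$.

The competing bid faced by an owner depends only on $O$ and lies in $[\alpha-\gamma,\beta]$. All entries of a variant lie in $I_{|A|-1}$. Ads outside $A$ are eligible only on tied keywords, so they have zero shortfall.

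In the rest of this proof, sums over $k$ are over live keywords.

**Claim C.1.** Every variant $y$ has $\ell_\pi(y)\le\delta$. For every $i\in A$,

$$0\le u_i^*(y)-\sum_{k\in S_i}q_k\big(y_{ik}-c_{ik}(y)\big)\le\delta.$$

*Proof.* Let $X_k=\max_jy_{jk}-y_{o_kk}$. If $o_k\notin O$, then $X_k=0$. If $o_k\in O$, the owner's entry is unchanged and no other entry has risen. In that case $X_k\le(w_{a_kk}-c_{a_kk}(w))^+$. So $\sum_kq_kX_k\le\ell_\pi(w)\le\delta$.

A non-owner $j$ has $(y_{jk}-c_{jk})^+\le X_k$. The owner $i$ has $(y_{ik}-c_{ik})^+-(y_{ik}-c_{ik})=X_k$. Both statements follow by summing over $k$. ∎

The next claim says that an ad with small shortfall gets nearly its VCG allocation. Define its *allocation error* by

$$e_i(y)=\sum_kq_k\Big[(y_{ik}-c_{ik}(y))^+\big(1-x_{ik}(y)\big)+(c_{ik}(y)-y_{ik})^+x_{ik}(y)\Big].$$

**Claim C.2.** For every variant $y$ and every $i\in A$, we have $e_i(y)\le s_i(y)+3\eta$.

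*Proof.* Obtain $\tilde y$ from $y$ by replacing $y_{ik}$ with $c_{ik}(y)$ on each live keyword of $i$. These keywords become tied and the others are unchanged. So $\ell_\pi(\tilde y)\le\ell_\pi(y)\le\delta$, and $\tilde y\in\mathcal W(A\setminus\{i\})$. By induction, $s(\tilde y)\le\eta$.

Since $u_i^*(\tilde y)=0$, identity (2) and the regret hypothesis give $u_i(\tilde y)\le\eta+\varepsilon$. By (1),

$$u_i(y)-\sum_kq_k\big(y_{ik}-c_{ik}(y)\big)x_{ik}(y)\le\eta+2\varepsilon.$$

Adding $u_i^*(y)-u_i(y)$ to the left side gives exactly $e_i(y)$. ∎

**Claim C.3.** Let $y$ and $y'$ be variants that differ only in the entries of ad $i$. Their original sets may differ. Then

$$s_i(y')\le s_i(y)+\sum_kq_k\,|y'_{ik}-y_{ik}|\cdot\big|\mathbf 1\{k\in S_i\}-x_{ik}(y)\big|+2\eta. \tag{5}$$

Let $g\in(0,1]$. Suppose that on each keyword where the two profiles differ, $y_{ik}\ge c_{ik}+g$ if $k\in S_i$, and $y_{ik}\le c_{ik}-g$ otherwise. Then

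$$s_i(y')\le\frac8g\big(s_i(y)+\eta\big). \tag{6}$$

*Proof.* Ad $i$ faces the same competing bids in both profiles. Claim C.1 therefore gives

$$u_i^*(y')-u_i^*(y)\le\sum_{k\in S_i}q_k(y'_{ik}-y_{ik})+\delta.$$

Combining this with (1) proves (5). Under the extra assumption, the sum in (5) is at most $2e_i(y)/g$, because entries differ by at most $2$. Claim C.2 now gives (6). ∎

#### A second induction

Partition $A$ into *original* ads $O$, *free* ads $F$ and *tight* ads $Z$. Let $\mathcal V(O,F)$ be the class of variants with original set $O$ in which each $i\in Z$ has some margin $h_i\in[0,z]$ with

$$y_{ik}=c_{ik}(y)+h_i\quad\text{for all }k\in S_i.$$

Order these classes lexicographically by $(|O|,|F|)$.

**Claim C.4.** Suppose $\mu\ge\eta$ and $s\le\mu$ on all classes strictly earlier than $\mathcal V(O,F)$. Then $s\le K\mu$ on $\mathcal V(O,F)$.

*Proof.* Let $\sigma_i$ be the supremum of $s_i$ over $\mathcal V(O,F)$, and let $\sigma=\sum_{i\in A}\sigma_i$. These are finite because IR gives $s_i\le u_i^*\le2$. We treat the three kinds of ads in turn.

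*Original ads.* Let $i\in O$ and $y'\in\mathcal V(O,F)$. Form $y$ by changing $i$'s live entries to $\beta+\gamma$ where it is the owner, $\alpha-\gamma$ where it is the anchor, and $\alpha-2\gamma$ elsewhere. No competing bid faced by another owner rises. So $y$ is a variant with original set $O\setminus\{i\}$, and it lies in an earlier class, namely the one with no tight ads.

On $S_i$ we have $y_{ik}\ge c_{ik}+\gamma$. On each other live keyword of $i$, the owner's entry is at least $\alpha$. Indeed, the owner is either original or bids at least $y'_{ik}=w_{ik}\ge\alpha$. So $y_{ik}\le c_{ik}-\gamma$ there. By (6),

$$\sigma_i\le16\mu/\gamma\le16\mu/z.$$

*Free ads.* Let $i\in F$ and $y'\in\mathcal V(O,F)$. Form $y$ by setting $y_{ik}=c_{ik}+z$ on $S_i$. Then $y\in\mathcal V(O,F\setminus\{i\})$, which is an earlier class. By (6), $\sigma_i\le16\mu/z$.

*Tight ads.* Let $i\in Z$ and fix a profile in $\mathcal V(O,F)$. Write $y(h)$ for this profile with $i$'s margin changed to $h\in[0,z]$. Every $y(h)$ lies in the same class. Let $M_i$ consist of $O$ and the ads of $A$ ranked below $i$.

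For $h>0$, ad $i$ is the unique highest bidder on each keyword of $S_i$. We account for the share of these keywords that it does not receive.

- An ad $j\in M_i$ has $c_{jk}-y_{jk}\ge h$ on $S_i$. By Claim C.2, $\sum_{k\in S_i}q_kx_{jk}\le(\sigma_j+3\eta)/h$.
- Any other eligible ad $j\ne i$ is not original. It is also not the anchor, since the anchor ranks below $i$. Its entry is thus $\alpha-2\gamma\le y_{ik}-\gamma$. Each unit given to such an ad, or left unsold, therefore loses at least $\gamma$ in welfare. By (2) and the regret hypothesis, $D\le s+\varepsilon\le\sigma+\eta$.

Together these give

$$\sum_{k\in S_i}q_k\big(1-x_{ik}(y(h))\big)\le\frac{\sigma+\eta}{\gamma}+\frac1h\Big(\sum_{j\in M_i}\sigma_j+3n\eta\Big).$$

By (5), for $0<h\le z/2$,

$$s_i(y(2h))\le s_i(y(h))+\frac{h(\sigma+\eta)}{\gamma}+\sum_{j\in M_i}\sigma_j+(3n+2)\eta. \tag{7}$$

IR and Claim C.1 give $s_i(y(h))\le h+\delta$. In particular $s_i(y(2^{-\Lambda}h_i))\le2\eta$.

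If $h_i>0$, apply (7) a total of $\Lambda$ times, doubling the margin from $2^{-\Lambda}h_i$ up to $h_i$. The values of $h$ used sum to at most $z\le\gamma$. If $h_i=0$, no doubling is needed. Taking the supremum over the class and using $\Lambda\ge1$, we get

$$\sigma_i\le\Lambda\Big(\frac{z\sigma}{\gamma}+\sum_{j\in M_i}\sigma_j+(3n+5)\eta\Big). \tag{8}$$

*Solving the inequalities.* Let

$$G_0=\frac{z\sigma}{\gamma}+\sum_{j\in O\cup F}\sigma_j+(3n+5)\eta.$$

List the tight ads as $i_1,i_2,\dots$ from lowest rank to highest, and set $G_t=G_{t-1}+\sigma_{i_t}$. By (8), $\sigma_{i_t}\le\Lambda G_{t-1}$. Hence $\sigma\le G_{|Z|}\le(1+\Lambda)^nG_0$.

Our choice of $z$ gives $(1+\Lambda)^nz/\gamma=1/2$. Moving the resulting term $\sigma/2$ to the left,

$$\sigma\le2(1+\Lambda)^n\Big(\frac{16n}{z}+3n+5\Big)\mu\le\frac{48n(1+\Lambda)^n}{z}\,\mu=K\mu.\qquad∎$$

There are at most $(n+1)^2$ pairs $(|O|,|F|)$. The first class has no predecessor, so we may start with $\mu=\eta$. Repeated use of Claim C.4 gives $s\le K^{(n+1)^2}\eta$ on every class. Since $w\in\mathcal V(A,\emptyset)$, this proves (4) and the lemma. ∎

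### C.2 Proof of Proposition 8

We may assume $\kappa>0$. Fix $\theta\in(0,1)$, and draw $\xi_1,\dots,\xi_n$ independently with $\Pr[\xi_i>t]=1/t$ for $t\ge1$. Set $w_{ii}=\xi_i/q_i$ for $i\le n$, and set every other entry to $\theta$. Then $L(w)\ge\min_i\xi_i-\theta$, and $\mathbb E\min_i\xi_i=n/(n-1)$.

Fix $\xi_{-i}$, and write $x(t)$ for $x_{ii}$ when $\xi_i=t$. By IC, $u_i$ is convex in $t$ with nondecreasing subgradient $x(t)$. With IR this gives

$$P_i\le t\,x(t)-\int_1^tx(t')\,dt'+\theta.$$

For almost every $t$, the first two terms are the payment under a mixture of posted prices that are each at least $1$, with total weight at most $1$. Each such price earns exactly $1$ in expectation. So $\mathbb EP_i\le1+\theta$, and

$$\kappa\Big(\frac n{n-1}-\theta\Big)\le\mathbb E\,\mathrm{Rev}\le n(1+\theta).$$

Letting $\theta\to0$ gives $\kappa\le n-1$. ∎
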